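# Is my $k$-cooperative Lotka–Volterra system globally stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call $A\in\mathbb R^{n\times n}$ a *ring matrix* if every vertex of its influence graph has at most two neighbors and $a_{ij}a_{ji}\ge0$ for all $i,j$. This class contains every matrix that is $k$-positive, with $2\le k\le n-2$, up to a permutation and a signature scaling. We show that for ring matrices of any dimension, $D$-stability is equivalent to global stability of a natural family of nonlinear systems on a box. We also reduce $D$-stability of a ring matrix to a Hurwitz test and a semidefinite feasibility problem.

As an application, consider a Lotka–Volterra system with a $D$-stable ring matrix and a positive equilibrium. Every bounded positive solution converges to the equilibrium. If no principal submatrix has a positive null vector, for example if the system is competitive or all principal minors are nonzero, then the equilibrium is globally asymptotically stable. This proves the Hofbauer–Sigmund conjecture for these systems, including systems that have no Lyapunov function of Volterra type.

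## I. Introduction

Population densities are often modeled by the Lotka–Volterra system
$$\dot x_j=x_j\big(r_j+(Ax)_j\big),\qquad j=1,\dots,n. \tag{1}$$
At a positive equilibrium $x^*$ the Jacobian is $\operatorname{diag}(x^*)A$, and every positive vector is an equilibrium for some $r$. Thus positive equilibria are linearly stable for all growth rates if and only if (iff) $A$ is *$D$-stable*, that is, $DA$ is Hurwitz for every positive diagonal $D$.

The standard route to global stability uses a stronger property. The matrix $A$ is *diagonally stable* if $PA+A'P$ is negative definite for some positive diagonal $P$. Volterra's function is then a global Lyapunov function [6]. A Metzler matrix is diagonally stable as soon as it is Hurwitz, so for cooperative systems local and global stability go together.

Weiss and Margaliot [2] generalized cooperative systems to *$k$-cooperative* systems. Their variational equations are *$k$-positive*, meaning that they preserve the set of vectors with at most $k-1$ sign variations. In [1] they showed that, for $2\le k\le n-2$, a matrix that is $k$-positive up to a permutation and a signature scaling has two properties:

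- *Degree constraint:* for each $i$ there are at most two indices $j\ne i$ with $a_{ij}\neq0$ or $a_{ji}\ne0$.
- *Sign-symmetry:* $a_{ij}a_{ji}\ge0$ for all $i,j$.

We call any matrix with these properties a *ring matrix*. The application in [1] is to system (1) with such a matrix, where $2$-cooperativity and irreducibility give a Poincaré–Bendixson property [2], [3]. That property allows limit cycles, and it allows solutions that approach a heteroclinic cycle on the boundary of the orthant. It is natural to ask whether either can happen with no warning from the linearization.

**Problem 1.** Let $A$ be a ring matrix. If the positive equilibrium of (1) is linearly stable for all growth rates, must it be globally stable?

For arbitrary matrices, a positive answer was conjectured by Hofbauer and Sigmund [4]. The closest result is due to Wang, Shao et al. [5], who recently proved the conjecture for $n=3$. For rings in which all influences run in one direction, Arcak and Sontag [7] showed that the secant condition is equivalent to diagonal stability, so Volterra's function suffices there. With influences in both directions it does not suffice. Example 1 below gives $D$-stable, $2$-positive $4\times4$ matrices for which $PA+A'P$ is never even negative semidefinite.

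We answer Problem 1 in every dimension, with one reservation. All bounded positive solutions converge to the equilibrium, and all solutions are bounded if no principal submatrix has a positive null vector. When such a null vector exists, we do not rule out unbounded solutions.

The proof adds a second term to Volterra's function, namely a weighted area of a planar polygon built from the state. This term is defined on only part of the state space, and a maximum principle shows that every solution ends up in that part.

Several ingredients adapt earlier ideas. The semidefinite test refines the dual description of diagonal stability in [9]. Adding angles between signals follows Sontag's treatment of the secant condition [10]. Fiedler and Gedeon [11] built a Lyapunov function for tridiagonal systems from the stationary recurrence, and Angeli [12] used the orientation of input-output curves in stability analysis. For diagonal stability of $k$-positive systems in discrete time, see [8].

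Section II reduces the problem to a normal form. Section III contains the main results, and Section IV applies them to (1).

## II. Preliminaries

We write $A'$ for the transpose of $A$, and $A_I$ for the principal submatrix indexed by $I$. Let $A$ be $D$-stable. Letting the entries of $D$ outside $I$ tend to zero shows that no $D_IA_I$ has an eigenvalue with positive real part. In particular, all principal minors of $-A$ are non-negative.

### A. Systems on a box

Fix numbers $\alpha_j<0<\beta_j$ and let $\Omega:=\prod_j(\alpha_j,\beta_j)$. A *box system* for $A$ is
$$\dot y_j=h_j(y_j)\,g_j,\qquad g_j:=(Ay)_j, \tag{2}$$
where $h_j\in C^1[\alpha_j,\beta_j]$ is positive on the open interval and zero at both endpoints. Both $\Omega$ and its closure are invariant. For example, $\dot u=A\tanh(u)$ becomes a box system in the variables $y_j=\tanh(u_j)$. Permutations and signature scalings map box systems to box systems.

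Define
$$V_j(y):=\int_0^{y_j}\frac{s\,ds}{h_j(s)},\qquad e_j(y):=g_j\dot y_j=h_j(y_j)g_j^2\ge0 .$$
Then $\dot V_j=y_jg_j$, and $V_j\to\infty$ as $y_j$ approaches either endpoint. Hence, if $A$ is diagonally stable, the function $\sum p_jV_j$ shows that the origin is globally asymptotically stable (GAS) in $\Omega$. We call $e_j$ the *dissipation* at $j$.

### B. Ring matrices

We say that $A$ is in *normal form* if $n\ge3$ and
$$(Ay)_j=c_jy_{j-1}+a_jy_j+b_jy_{j+1},\qquad y_{j+n}:=-y_j, \tag{3}$$
with $n$-periodic coefficients satisfying
$$c_j>0,\qquad b_j\ge0,\qquad B:=b_1\cdots b_n<C:=c_1\cdots c_n .$$
The corner entries are $a_{1n}=-c_1$ and $a_{n1}=-b_n$, so $A$ has the even-positive sign pattern of [1]. We extend (2) to all $j\in\mathbb Z$ by setting $h_{j+n}(s):=h_j(-s)$ on $(\alpha_{j+n},\beta_{j+n}):=(-\beta_j,-\alpha_j)$.

Let $M=\operatorname{diag}(m_j)$ be a positive diagonal matrix. The recurrence
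$$c_jz_{j-1}+a_jz_j+b_jz_{j+1}=\lambda m_jz_j \tag{4}$$
can be written as $(z_{j-1},z_j)'=T_j(\lambda)(z_j,z_{j+1})'$, where
$$T_j(\lambda):=\begin{bmatrix}(\lambda m_j-a_j)/c_j&-b_j/c_j\\1&0\end{bmatrix}.$$
Put $T:=T_1\cdots T_n$ and $\Delta(\lambda):=C\operatorname{tr}T(\lambda)$. The eigenvalues of $T(\lambda)$ are the roots of
$$C\nu^2-\Delta(\lambda)\nu+B=0. \tag{5}$$

In the expansion of $\det(\lambda M-A)$, the permutations made of fixed points and transpositions contribute exactly $\Delta(\lambda)$. The two $n$-cycles contribute the rest. Thus
$$\det(\lambda M-A)=\Delta(\lambda)+B+C,\qquad \det(\lambda M-A^+)=\Delta(\lambda)-B-C, \tag{6}$$
where $A^+$ is the Metzler matrix obtained by reversing the signs of the corner entries of $A$.

Similarly, for real $t$,
$$\Delta(\lambda)-2\sqrt{BC}\cos t=\det(\lambda M-H_t). \tag{7}$$
Here $H_t$ is the Hermitian cyclic tridiagonal matrix with diagonal entries $a_j$ and off-diagonal entries $\sqrt{b_jc_{j+1}}$, the corner entries being multiplied by $e^{\pm\mathrm it}$. So the polynomial (7) has only real roots.

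**Lemma 1.** Let $A$ be a Hurwitz ring matrix with a connected graph, and suppose that $A$ is not diagonally stable. Then a permutation and a signature scaling bring $A$ to normal form. If $A$ is also $D$-stable, then both eigenvalues of $T(0)$ lie in the open unit disc.

*Proof.* Call a matrix *symmetrizable* if a positive row scaling makes it symmetric. A symmetrizable Hurwitz matrix is diagonally stable. So is a block triangular matrix whose diagonal blocks are diagonally stable.

If the graph has no directed cycle of length at least three, its strongly connected components are two-way paths. The corresponding blocks are symmetrizable, so $A$ is diagonally stable. Hence there is such a cycle, and by the degree constraint it visits all the vertices. Number the vertices in the direction for which $C\ge B$. A signature scaling then gives either a Metzler matrix or the form (3). The Metzler case is diagonally stable, and the case $B=C$ is symmetrizable. This proves the first claim.

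Now let $A$ be $D$-stable. By (6), $\Delta(0)>-(B+C)$. Suppose that $\Delta(0)\ge B+C$. The matrices $A$ and $A^+$ have the same proper principal minors, so all principal minors of $-A^+$ are non-negative. Therefore the Perron root of $A^+$ is at most zero.

Let $\ell,v$ be positive left and right Perron vectors of $A^+$. Put $P:=\operatorname{diag}(\ell_j/v_j)$ and $S:=PA^++(A^+)'P$. Then $S$ is symmetric, irreducible and Metzler, and $Sv\le0$. So $S$ is negative semidefinite, with kernel contained in the span of $v$. For $y\neq0$,
$$2y'PAy\le|y|'S|y|\le0 .$$
Equality throughout would force $y$ to have no zero entry, and then $y_{j-1}y_j>0$ for all $j$. This contradicts $y_{j+n}=-y_j$. Hence $A$ is diagonally stable, contrary to assumption.

We conclude that $|\Delta(0)|<B+C$. Together with $B<C$, this places both roots of (5) in the open unit disc. ∎

**Lemma 2.** If $A$ is $D$-stable and in normal form, then every singular principal submatrix of $A$ has order $n-1$.

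*Proof.* A singular principal submatrix is proper, and has a singular irreducible block $A_I$, with $I$ a cyclic interval. Up to a signature scaling this block is Metzler, with Perron root zero.

Suppose that $d:=n-|I|\ge2$. If one of the two links joining $I$ to its complement were two-way, adding that neighbor would give a proper irreducible block with a positive Perron root. This is impossible. So $b_j=0$ on both links, and $B=0$.

Take $m_j=\varepsilon$ on $I$ and $m_j=1$ elsewhere. By (6),
$$\det(\lambda M-A)=\det(\varepsilon\lambda-A_I)\det(\lambda-A_{I^c})+C .$$
Write $\det(z-A_I)=\kappa z^l(1+O(z))$, with $\kappa\ne0$ and $l\ge1$. Set $\lambda=R\zeta$ and $\varepsilon=R^{-(l+d)/l}$. As $R\to\infty$, the determinant converges locally uniformly to $\kappa\zeta^{l+d}+C$. Since $l+d\ge3$, this limit has a root with positive real part. By Hurwitz's theorem, so does the determinant for large $R$. This contradicts $D$-stability. ∎

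## III. Main Results

**Theorem 1.** Let $A$ be a ring matrix. The following conditions are equivalent.

1. $A$ is $D$-stable.
2. For every box system (2), the origin is GAS in $\Omega$.

By Lemma 1, a connected ring matrix that cannot be brought to normal form is $D$-stable iff it is Hurwitz. The next result covers the other connected ring matrices. In keeping with (3), we set $(AX)_{n,n+1}:=-(AX)_{n1}$.

**Proposition 1.** A matrix $A$ in normal form is $D$-stable iff it is Hurwitz and no real positive semidefinite matrix $X$ satisfies
$$(AX)_{jj}=0\quad\text{and}\quad(AX)_{j,j+1}<0,\qquad j=1,\dots,n. \tag{8}$$

By homogeneity, "$<0$" can be replaced by "$\le-1$", so (8) is a semidefinite feasibility problem. The following example shows that these results go beyond diagonal stability.

**Example 1.** The matrix
$$A=\begin{bmatrix}-20&34&0&-20\\26&-60&35&0\\0&25&-60&34\\0&0&26&-20\end{bmatrix}$$
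is $2$-positive and in normal form. It satisfies
$$y'Ay=10(y_1-y_4)^2-30\sum_{j=1}^3(y_j-y_{j+1})^2\le0,$$
with equality exactly on the span of $u=(1,1,1,1)'$ and $v=(-3,-1,1,3)'$. We have $Au=(-6,1,-1,6)'$ and $Av=(-34,17,17,-34)'$. No nontrivial combination of $Au$ and $Av$ lies in that span. So $A$ has no eigenvalue on the imaginary axis, and it is Hurwitz.

If $X\succeq0$ and $AX$ has zero diagonal, then $\operatorname{tr}(AX)=0$, so the range of $X$ lies in the span of $u$ and $v$. Solving $(AX)_{jj}=0$ shows that these $X$ are exactly the non-negative multiples of $X_0:=17uu'+vv'$. Since $(AX_0)_{23}=34>0$, even the non-strict version of (8) has no solution of trace one.

By compactness, the same holds for $A_\varepsilon:=A+\varepsilon I$ with $\varepsilon>0$ small. Thus $A_\varepsilon$ is $D$-stable, and its principal minors are nonzero for small $\varepsilon$. On the other hand, for every positive diagonal $P$,
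$$\operatorname{tr}\big((PA_\varepsilon+A_\varepsilon'P)X_0\big)=2\varepsilon\operatorname{tr}(PX_0)>0 .$$
So $PA_\varepsilon+A_\varepsilon'P$ is never negative semidefinite.

### A. The test for $D$-stability

*Proof of Proposition 1.* We begin with a property of (4) at $\lambda=\mathrm i\omega$, $\omega>0$. Let $z\ne0$ be a solution with $z_j=\nu z_{j+n}$ and $|\nu|^2>B/C$. Put $F_j:=\operatorname{Im}(z_{j-1}\bar z_j)$. Multiplying (4) by $\bar z_j$ gives
$$c_jF_j-b_jF_{j+1}=\omega m_j|z_j|^2 .$$
Iterating $n$ times and using $F_{j+n}=|\nu|^{-2}F_j$, we get
$$\Big(1-\frac{B}{C|\nu|^2}\Big)F_j\ge\frac{\omega m_j}{c_j}|z_j|^2 .$$
In particular, $z_{j-1}=0$ would imply $z_j=0$, and hence $z=0$. So no $z_j$ vanishes, and
$$\operatorname{Im}(z_{j-1}/z_j)\ge\omega m_j/c_j>0. \tag{9}$$

*Sufficiency.* Suppose that $A$ is Hurwitz but not $D$-stable. Since $A$ is nonsingular, continuity gives $M$, $\omega>0$ and $z\neq0$ with $Az=\mathrm i\omega Mz$. This is a solution of (4) with $\nu=-1$. For $X:=\operatorname{Re}(zz^*)$ we have $(AX)_{jj}=0$ and $(AX)_{j,j+1}=-\omega m_jF_{j+1}<0$. So (8) is feasible.

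*Necessity.* Let $X\succeq0$ satisfy (8). We construct $M$ such that $M^{-1}A$ is not Hurwitz.

Write $X_{jl}=\langle v_j,v_l\rangle$, set $v_{j+n}:=-v_j$, and let $w_j:=c_jv_{j-1}+a_jv_j+b_jv_{j+1}$. Then
$$\langle w_j,v_j\rangle=0>\langle w_j,v_{j+1}\rangle .$$
So all the $v_j$ and $w_j$ are nonzero, and the angle $\theta_j$ between $v_j$ and $v_{j+1}$ lies in $(0,\pi)$. Since $v_{n+1}=-v_1$, the triangle inequality on the sphere gives
$$\Theta:=\theta_1+\dots+\theta_n\ge\pi .$$

Taking components orthogonal to $v_j$ gives $c_jv_{j-1}^\perp=w_j-b_jv_{j+1}^\perp$. Taking squared norms then gives
$$c_j|v_{j-1}|\sin\theta_{j-1}>b_j|v_{j+1}|\sin\theta_j .$$
Choose complex numbers $z_j$ with $|z_j|=|v_j|$ and $\arg(z_j/z_{j+1})=\theta_j$. The number $(c_jz_{j-1}+a_jz_j+b_jz_{j+1})/z_j$ has zero real part and positive imaginary part. Call it $\mathrm im_j$. For this choice of $M$, the sequence $z$ solves (4) at $\lambda=\mathrm i$, and $z_j=e^{\mathrm i\Theta}z_{j+n}$.

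Now vary $\omega>0$. By (7), $\Delta(\mathrm i\omega)\notin[-2\sqrt{BC},2\sqrt{BC}]$, so the roots of (5) have different moduli. The larger root $\nu(\omega)$ is continuous, satisfies $|\nu|^2>B/C$, and equals $e^{\mathrm i\Theta}$ at $\omega=1$. Jensen's formula gives the Thouless-type identity (cf. [13])
$$\log\big(C|\nu(\omega)|\big)=\frac1\pi\int_0^\pi\log\big|\Delta(\mathrm i\omega)-2\sqrt{BC}\cos t\big|\,dt .$$
The polynomials (7) have only real roots, so $|\nu(\omega)|$ increases strictly to infinity.

For the solution of (4) belonging to $\nu(\omega)$, let
$$\Theta(\omega):=\sum_{j=1}^n\arg(z_{j-1}/z_j),$$
with each term in $(0,\pi)$. By (9), this is a continuous argument of $\nu(\omega)$, and $\Theta(1)=\Theta$. By (4) and (9), $c_jz_{j-1}/z_j=\mathrm i\omega m_j+O(1)$ as $\omega\to\infty$. Hence $\Theta(\omega)\to n\pi/2$.

By (5) and (6),
$$\chi(\omega):=\det(\mathrm i\omega M-A)=(1+\nu)(C+B/\nu).$$
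The second factor has positive real part and tends to $C$. Suppose that $M^{-1}A$ is Hurwitz. Then $\chi$ never vanishes, and its continuous argument goes from $0$ to $n\pi/2$. In particular, $\Theta=2\pi l+\Theta_0$ with $|\Theta_0|<\pi$ and an integer $l\ge1$.

On $(0,1]$ both factors of $\chi$ have positive real part, so the argument of $\chi$ is the sum of their principal arguments. On $[1,\infty)$ the argument of $1+\nu$ continues as
$$\Theta(\omega)-2\pi l+\operatorname{Arg}(1+1/\nu).$$
Thus the argument of $\chi$ tends to $n\pi/2-2\pi l$, a contradiction. ∎

In the next two subsections, $A$ is $D$-stable and in normal form, and the eigenvalues of $T(0)$ lie in the open unit disc. We fix a box system for $A$.

### B. Solutions with finite dissipation

**Lemma 3.** If a solution in $\Omega$ satisfies $\int_0^\infty e_j\,dt<\infty$ for one index $j$, then it converges to the origin.

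*Proof.* We use three steps.

*Step 1: the closed box contains finitely many equilibria.* At an equilibrium, let $I$ be the set of coordinates that are not at an endpoint. Then $g_I=0$. If $A_I$ is nonsingular, the other coordinates determine $y_I$. Otherwise, by Lemma 2, $I$ omits a single index $i$. Multiplying $g_I=0$ by a left null vector of $A_I$ gives $\kappa y_i=0$, where $\kappa\ne0$ because $A$ is nonsingular. This is impossible, since $y_i$ is an endpoint.

*Step 2: a propagation property.* Let $z(t)$ be a solution in the closed box whose coordinates in a nonempty proper index set $S$ converge. We claim that for some $l\notin S$, the $l$th component of the vector field vanishes on the omega limit set of $z$.

The matrix $A_{S^c}$ is block triangular with symmetrizable diagonal blocks. Choose a block $I$ that receives no input from the other blocks, and a positive diagonal $P$ with $PA_I$ symmetric. Then $g_I=A_Iz_I+f+o(1)$ for a constant vector $f$. The function $E:=\frac12z_I'PA_Iz_I+f'Pz_I$ satisfies
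$$\dot E=N(z_I)+o(1),\qquad N(z_I):=\sum_{l\in I}p_lh_l(z_l)(A_Iz_I+f)_l^2 .$$
On each open face of the box, the zeros of $N$ are critical points of the quadratic function $E$ restricted to that face. So $E$ takes finitely many values on $\{N=0\}$. At large times, any other level can be crossed only upwards. Hence $E$ converges. It is therefore constant on the omega limit set, and $N=0$ there. This proves the claim.

*Step 3: convergence.* Let $\Lambda$ be the omega limit set of the given solution. Let $S$ be the set of indices whose velocity vanishes on $\Lambda$. Barbalat's lemma gives $j\in S$.

Every minimal subset of $\Lambda$ is an equilibrium. Indeed, the indices whose velocity vanishes on it form a nonempty set. Step 2, applied to an orbit in the minimal set, shows that this set cannot be proper.

For $l\in S$, the coordinate $y_l$ is constant along each orbit in $\Lambda$, and the closure of that orbit contains an equilibrium. By Step 1, $y_l$ takes finitely many values on the connected set $\Lambda$. So $y_l(t)$ converges. Step 2 now shows that $S$ contains all the indices. Thus the solution converges to an equilibrium $\bar y$.

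If $\bar y_l$ is an endpoint, then $\bar y_l(A\bar y)_l\ge0$, because $y_l(t)$ approaches it from inside the interval. Otherwise $(A\bar y)_l=0$. Hence $A\bar y=D_0\bar y$ for a non-negative diagonal matrix $D_0$. The principal minors of $-A$ are non-negative, so $\det(D_0-A)\ge\det(-A)>0$. Therefore $\bar y=0$. ∎

### C. A polygon attached to the state

Put $G_j:=T_1(0)\cdots T_j(0)$, with $G_0$ the identity. For $y\in\mathbb R^n$ and $j\ge0$, define
$$(\xi_j,\eta_j)':=G_j(y_j,y_{j+1})' .$$
This is the pair obtained by running the stationary recurrence backwards from positions $j,j+1$ to positions $0,1$. The matrices $G_j$ decay geometrically. Joining consecutive points therefore gives a polygonal path $\Gamma_0(y)$ of finite length from $(y_0,y_1)$ to the origin. Shifting all indices by $i$ gives a path $\Gamma_i(y)$ from $(y_i,y_{i+1})$ to the origin.

Along a solution, parametrize $\Gamma_0(y(t))$ by $\Phi(t,s)=(\xi(t,s),\eta(t,s))'$, $s\ge0$, linearly between integer values of $s$. For $0\le\tau\le1$,
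$$\Phi(t,j-1+\tau)=G_{j-1}\big(y_{j-1}-\tau g_j/c_j,\ y_j\big)' .$$
Consequently, for $j-1<s<j$,
$$\det(\partial_t\Phi,\partial_s\Phi)=\frac{\det G_{j-1}}{c_j}\,g_j\dot y_j\ge0. \tag{10}$$
So the moving polygon sweeps area with one orientation only.

For a weight function $w$, let
$$L_i^w(y):=\int_{\Gamma_i(y)}\eta\,w(\xi)\,d\xi .$$

**Lemma 4.** Let $y(t)$ be a solution on $[t_1,t_2]$. Let $w\ge w_0>0$ be $C^1$ on an open interval that contains the $\xi$-coordinates of all the paths $\Gamma_i(y(t))$. Then
$$L_i^w(y(t_2))-L_i^w(y(t_1))\le-\int_{t_1}^{t_2}\Big(w(y_i)\,y_{i+1}\dot y_i+\frac{w_0}{c_{i+1}}\,e_{i+1}\Big)dt .$$

*Proof.* Take $i=0$. The form $-\eta w(\xi)\,d\xi$ has differential $w\,d\xi\wedge d\eta$. Apply Stokes' theorem to its pullback on $[t_1,t_2]\times[0,J]$, and let $J\to\infty$. The contribution of the side $s=J$ tends to zero. We obtain
$$\iint w(\xi)\det(\partial_t\Phi,\partial_s\Phi)\,dt\,ds=-\int_{t_1}^{t_2}w(y_0)y_1\dot y_0\,dt-L_0^w(y(t_2))+L_0^w(y(t_1)).$$
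By (10), the left side is at least its part with $0<s<1$. That part is at least $(w_0/c_1)\int_{t_1}^{t_2} e_1\,dt$. ∎

We want to take $w=1/h_i$, so that $w(y_i)\dot y_i=g_i$. This is possible on the set
$$\mathcal K:=\{y:\ \Gamma_i(y)\subset(\alpha_i,\beta_i)\times\mathbb R\ \text{ for } i=1,\dots,n\}.$$
Since $G_j\to0$, this is an open subset of $\Omega$ containing the origin.

**Lemma 5.** Let $y(t)$, $t\geq 0$, be a solution in $\Omega$.

(a) If $y(0)\in\mathcal K$ and $y(t)\to0$, then $y(t)\in\mathcal K$ for all $t\ge0$.

(b) In all cases, $y(t)\in\mathcal K$ for all large $t$.

*Proof.* By shifting indices and replacing $y$ by $-y$, it suffices to consider the inequality $\xi(t,s)>\alpha$ for $\Gamma_0$, where $\alpha:=\alpha_0<0$. This inequality always holds at $s=0$.

*Step 1: a minimum principle.* Let $t_0>0$ and $\mu\le\alpha$, and let $I$ be a connected component of $\{s:\xi(t_0,s)=\mu\}$. We claim that $\xi\ge\mu$ cannot hold in a neighborhood of $\{t_0\}\times I$.

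Suppose that it does. Since $\xi$ is piecewise linear in $s$, the left endpoint of $I$ is an integer $j\ge1$. The function $\xi_j(t)$ has a local minimum at $t_0$. At that time,
$$\xi_{j-1}>\xi_j=\mu,\qquad\xi_{j+1}\ge\mu,$$
and if $\xi_{j+1}=\mu$ then also $\xi_{j+2}\ge\mu$.

Put $\gamma_j:=(G_{j-1})_{11}/c_j$ and $d_j:=h_j(y_j)>0$. The definitions give
$$\xi_{j-1}-\xi_j=\gamma_jg_j,\qquad \xi_j=c_{j+1}\gamma_{j+1}y_j-b_j\gamma_jy_{j+1}. \tag{11}$$
At $t_0$ we therefore have $\gamma_jg_j>0\ge\gamma_{j+1}g_{j+1}$, and
$$0=\gamma_j\gamma_{j+1}\dot\xi_j=c_{j+1}\gamma_{j+1}^2d_j(\gamma_jg_j)-b_j\gamma_j^2d_{j+1}(\gamma_{j+1}g_{j+1}).$$
This forces $\gamma_{j+1}=0$.

Now (11) gives
$$\mu=\xi_j=\xi_{j+1}=-b_j\gamma_jy_{j+1}=c_{j+2}\gamma_{j+2}y_{j+1}.$$
Since $\mu\ne0$, we have $b_j>0$, and $\gamma_j$ and $\gamma_{j+2}$ have opposite signs. The inequality $\xi_{j+2}\ge\mu$ then gives $\gamma_jg_{j+2}\ge0$. Also, $\dot\xi_j=0$ gives $g_{j+1}=0$. Hence, at $t_0$,
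$$\ddot\xi_j=-b_jd_{j+1}\big(c_{j+1}d_j\,\gamma_jg_j+b_{j+1}d_{j+2}\,\gamma_jg_{j+2}\big)<0 .$$
This is impossible at a local minimum, and the claim follows.

Under the hypotheses of (a), $\xi(0,\cdot)>\alpha$ and $\xi\to0$ as $t+s\to\infty$. If $\xi\le\alpha$ somewhere, then $\xi$ attains a global minimum $\mu\le\alpha$ at a positive time. Step 1 excludes this, and (a) is proved.

*Step 2: paths in $Z:=\{(t,s):\xi(t,s)<\alpha\}$ limit the dissipation.* Choose $\rho$ larger than all the $|\alpha_j|$ and $|\beta_j|$, and let $Q:=[-2\rho,2\rho]^2$. Choose $J$ such that $G_jQ\subset\{\xi>\alpha\}$ for all $j\ge J$. Then $0<s<J$ on $Z$.

We claim that there is a constant $K$ such that, whenever a path in $Z$ joins times $t_1<t_2$,
$$\int_{t_1}^{t_2}e_{J+1}\,dt\le K. \tag{12}$$
Since $Z$ is relatively open, we may take the path to be a simple polygonal arc whose interior lies in $t_1<t<t_2$.

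Assume first that $B>0$, so that $\det G_J>0$. Choose a smooth $\psi:\mathbb R^2\to[0,1]$ that is supported in $Q$ and equals one on $[-\rho,\rho]^2$. Define
$$\sigma:=\frac{\psi\circ G_J^{-1}}{\det G_J},\qquad \vartheta:=\Big(\int_{-\infty}^{\xi}\sigma(u,\eta)\,du\Big)d\eta .$$
The form $\vartheta$ has three properties:

- $d\vartheta=\sigma\,d\xi\wedge d\eta$, with $\sigma\ge0$.
- $\vartheta$ vanishes on $\{\xi\le\alpha\}$.
- Its integral over any straight segment has modulus at most $\iint\sigma\le16\rho^2$, because $\eta$ is monotone along the segment.

Apply Stokes' theorem to $\Phi^*\vartheta$ on the region between the arc and the line $s=J$. The area integral is non-negative by (10). The arc contributes zero. The sides $t=t_1$ and $t=t_2$ map to at most $2J$ segments. Hence the integral of $\vartheta$ along $t\mapsto\Phi(t,J)$, $t_1\le t\le t_2$, is at most $32J\rho^2$.

On $[-\rho,\rho]^2$, the forms $G_J^*\vartheta$ and $-y_{J+1}\,dy_J$ have the same differential. Closing the curve $(y_J,y_{J+1})$ by a segment gives
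$$-\int_{t_1}^{t_2}y_{J+1}\dot y_J\,dt\le(32J+18)\rho^2. \tag{13}$$

If $B=0$, replace each $b_j$ by $b_j+\varepsilon$ to obtain a matrix $A^\varepsilon$. On $[t_1,t_2]$, replace $y$ by the solution of the linear equation
$$\dot y^\varepsilon=\operatorname{diag}\big(h_j(y_j(t))\big)A^\varepsilon y^\varepsilon,\qquad y^\varepsilon(t_1)=y(t_1).$$
Inequality (10) still holds. For small $\varepsilon$ we also still have $\xi<\alpha$ on the arc, $G_JQ\subset\{\xi>\alpha\}$, and $|y_j^\varepsilon|<\rho$. These are the only facts used to prove (13). Letting $\varepsilon\to0$ gives (13) for $y$.

Finally, apply Lemma 4 with $i=J$ and $w=1$. Since $L_J^1$ is bounded on the box, (13) implies (12).

*Step 3: proof of (b).* The claim is clear if $y(t)\to0$. Otherwise, Lemma 3 gives $\int_0^\infty e_{J+1}\,dt=\infty$. By (12), every component of $Z$ is then bounded, and all the components that meet $t=0$ lie in a common strip $t\le t_*$.

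On a component that does not meet $t=0$, the function $\xi$ would attain a minimum $\mu<\alpha$, contrary to Step 1. So there is no such component, and $\xi\ge\alpha$ for $t>t_*$. Step 1 with $\mu=\alpha$ shows that this inequality is strict. ∎

### D. Global stability

*Proof of Theorem 1.* Suppose that some $DA$ is not Hurwitz. Choose $h_j$ equal to the $j$th diagonal entry of $D$ near zero. Then (2) reads $\dot y=DAy$ near the origin, which is therefore not asymptotically stable. So 2) implies 1).

Conversely, let $A$ be $D$-stable. The connected components of the graph evolve independently, and the diagonally stable case was treated in Section II-A. By Lemma 1, we may adopt the assumptions of the last two subsections.

By Proposition 1, the convex cone of all vectors
$$\big(((AX)_{jj})_{j=1}^n,\ ((AX)_{j,j+1})_{j=1}^n\big),\qquad X\succeq0,$$
is disjoint from the convex set $\{0\}\times(-\infty,0)^n$. Separate these sets by a hyperplane and take $X=yy'$. This gives $p,q\in\mathbb R^n$, not both zero, with $q\ge0$ and
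$$\sum_{j=1}^n(p_jy_j-q_jy_{j+1})\,g_j\le0\qquad\text{for all }y\in\mathbb R^n. \tag{14}$$

The origin is asymptotically stable, so its basin $\mathcal B$ is open. Suppose that $\mathcal B\ne\Omega$. Then the invariant set $\partial\mathcal B\cap\Omega$ contains a solution $y(t)$, and this solution does not converge to the origin. There are two cases.

*Case 1: $q\ne0$.* On $\mathcal K$, define the continuous function
$$W(y):=\sum_{j=1}^n\left(p_j\int_0^{y_j}\frac{s\,ds}{h_j(s)}+q_j\int_{\Gamma_j(y)}\frac{\eta\,d\xi}{h_j(\xi)}\right).$$
Each $1/h_j$ is bounded below by a positive constant. By Lemma 4 and (14), there is a $\kappa>0$ such that every solution segment in $\mathcal K$ satisfies
$$W(y(t_2))-W(y(t_1))\le-\kappa\sum_{j=1}^nq_j\int_{t_1}^{t_2}e_{j+1}\,dt. \tag{15}$$

By Lemma 5(a), a solution that starts in $\mathcal B\cap\mathcal K$ stays in $\mathcal K$. Along it, $W$ is non-increasing and tends to $W(0)=0$. So $W\ge0$ on $\mathcal B\cap\mathcal K$, and by continuity also on $\partial\mathcal B\cap\mathcal K$.

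By Lemma 5(b), our solution lies in $\partial\mathcal B\cap\mathcal K$ for all large $t$. For an index $j$ with $q_j>0$, inequality (15) now gives $\int_0^\infty e_{j+1}\,dt<\infty$. By Lemma 3, $y(t)\to0$, a contradiction.

*Case 2: $q=0$.* Then $PA+A'P\preceq0$, where $P:=\operatorname{diag}(p)\ne0$. Lemma 2 gives $a_j<0$, so $p\ge0$. If $p_j=0$, the $j$th row of $PA+A'P$ must vanish, and this forces $p_{j+1}=0$ (indices modulo $n$). Hence all the $p_j$ are positive.

The function $\sum p_jV_j$ is non-increasing, so the omega limit set of $y(t)$ is a compact subset of $\Omega\setminus\{0\}$. Choose a minimal set $\Lambda_0$ in it and an invariant probability measure $\mu$ on $\Lambda_0$. The support of $\mu$ is all of $\Lambda_0$. Put $X:=\int yy'\,d\mu$. Then
$$(AX)_{jj}=\int\dot V_j\,d\mu=0 .$$

Choose a $C^1$ weight $w\ge w_0>0$ on $\mathbb R$ that equals $1/h_j$ on the range of $y_j$ over $\Lambda_0$. Integrating Lemma 4 with respect to $\mu$ gives
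$$(AX)_{j,j+1}=\int g_jy_{j+1}\,d\mu\le-\frac{w_0}{c_{j+1}}\int e_{j+1}\,d\mu .$$
The right side is negative. Otherwise $e_{j+1}$ would vanish on $\Lambda_0$, and Lemma 3 would give $0\in\Lambda_0$. So $X$ satisfies (8), contrary to Proposition 1.

Both cases are impossible, and thus $\mathcal B=\Omega$. ∎

## IV. An application

We return to Problem 1.

**Theorem 2.** Let $A$ be a $D$-stable ring matrix, and suppose that (1) has a positive equilibrium $x^*$.

1. The equilibrium $x^*$ is asymptotically stable, and every bounded solution in $(0,\infty)^n$ converges to it.
2. If no principal submatrix of $A$ has a null vector with all entries positive, then $x^*$ is GAS in $(0,\infty)^n$. This holds, in particular, if all principal minors of $A$ are nonzero, or if $a_{ij}\le0$ for all $i\ne j$.

*Proof.* Local stability follows from $D$-stability. Given a bounded positive solution, choose $R$ larger than all its coordinates and all those of $x^*$. Let $\varphi$ be a smooth function that equals one on $[0,R]$, is positive on $[0,2R)$, and vanishes at $2R$. Then $y:=x-x^*$ solves the box system with
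$$(\alpha_j,\beta_j)=(-x_j^*,\,2R-x_j^*),\qquad h_j(s)=(x_j^*+s)\,\varphi(x_j^*+s).$$
Theorem 1 gives $x(t)\to x^*$.

For the second claim we use the following boundedness criterion [4, Sec. 15.2]. Suppose that $\lambda<0$ whenever $x\ge0$, $x\ne0$, and $x_j(Ax)_j=\lambda x_j$ for all $j$. Then, for every $r$, all non-negative solutions of (1) are bounded in forward time.

To verify the hypothesis, let $I$ be the support of such an $x$. Then $\lambda$ is an eigenvalue of $\operatorname{diag}(x_I)A_I$, so $\lambda\le0$. If $\lambda=0$, then $x_I$ is a positive null vector of $A_I$, which is excluded.

Finally, Lemmas 1 and 2 show that a $D$-stable ring matrix has a negative diagonal. If its other entries are non-positive, no principal submatrix has a positive null vector. ∎

In particular, for the matrices $A_\varepsilon$ of Example 1 and every $r$ that admits a positive equilibrium, that equilibrium is GAS.

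The $D$-stability hypothesis is sharp except for eigenvalues on the imaginary axis. If some $DA$ has an eigenvalue with positive real part, choose $r$ so that $\operatorname{diag}(x^*)=D$. The equilibrium is then unstable.

## V. Conclusion

The degree and sign-symmetry conditions that arise in recognizing $k$-cooperative systems also turn a nonlinear stability question into a linear one. For box systems with a ring matrix, global stability for all nonlinearities is equivalent to $D$-stability, which has an exact semidefinite test. For Lotka–Volterra rings with a positive equilibrium, $D$-stability excludes positive periodic solutions and convergence of positive solutions to boundary cycles, even when no diagonal Lyapunov matrix exists.

One degenerate case of Problem 1 is left open. By Lemmas 1 and 2, a positive null vector can occur only when deleting one species from a cycle leaves a singular chain. Bounded solutions converge in that case too, but we have not proved that all solutions are bounded.
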